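# Finite-sample size control for cluster-robust tests of multiple-parameter hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint hypotheses in fixed effects models are often tested by comparing a cluster-robust Wald statistic to an F distribution whose degrees of freedom are found by matching moments. Support for this practice in small samples comes from simulation. We prove that, with normal errors, the statistic is stochastically bounded by an explicit multiple of an F variable. The bound requires no balance in the design, allows any number of constraints, and holds at all significance levels. Its degrees of freedom depend on the largest eigenvalue of the covariance matrix of the estimated cluster scores. Under a correct working model, they are within two of the best possible for a bound of this form. Under misspecification, the bound gives a closed-form test that controls size uniformly over a nonparametric class of error structures. We also show that the widely used approximate Hotelling test can have size near one even when its working model is correct.

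## 1 INTRODUCTION

Many empirical questions concern several regression coefficients at once. An event study asks whether all pre-treatment coefficients are zero, and a multi-site experiment asks whether a program affected any of several outcomes. With clustered data, such questions are usually answered with a Wald statistic based on a cluster-robust variance estimator (CRVE). Conventional versions of this test over-reject, increasingly so as the number of constraints grows (MacKinnon, Nielsen, and Webb 2023).

For a single constraint, Bell and McCaffrey (2002) paired a bias-corrected CRVE, now called CR2, with Satterthwaite degrees of freedom. Both are computed under a working model for the errors. Pustejovsky and Tipton (2018) adapted CR2 to general fixed effects models and developed an approximate Hotelling's $T^2$ (AHT) test for multiple constraints. In their simulations, its rejection rate was at most slightly above nominal.

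That evidence leaves three questions open. First, does the AHT test control size, at least when the working model is correct? Second, if it does not, is there a degrees of freedom formula that does? Third, can a guarantee survive misspecification of the working model? The third question matters most. A null distribution can be simulated for any one error covariance, but analysts use a CRVE because they do not know which covariance applies.

This paper answers these questions for normal errors. The answer to the first is no. The other two have positive answers, which follow from one inequality for Gaussian matrices with arbitrarily correlated entries.

The closest earlier results concern the Behrens–Fisher problem. Hsu (1938), Hájek (1962), and Mickey and Brown (1966) bounded scalar statistics by Student's distribution, and our inequality is a multivariate counterpart of Hájek's. Eaton and Olshen (1972) obtained a Hotelling bound for two bivariate samples with proportional covariances. Qiu and Zhang (2018) addressed higher dimensions under the same restriction. These multivariate arguments need the variance estimator to be a weighted sum of exchangeable matrices, which a CRVE generally is not.

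For clustered data, Bester, Conley, and Hansen (2011) derived a Hotelling limit with homogeneous clusters. Ibragimov and Müller (2010), building on Bakirov and Székely (2006), allowed arbitrary heterogeneity for a scalar parameter estimable within each cluster. Pötscher and Preinerstorfer (2025) gave conditions under which heteroskedasticity-robust tests have size-controlling critical values, which they find numerically. Exact tests can also be built from other statistics by sign-flipping (e.g., Halkiewicz 2026). We know of no earlier finite-sample F bound for the cluster-robust Wald statistic with several constraints and a general design.

The rest of this section sets out notation. Section 2 states the inequality, and Section 3 derives tests from it. Section 4 works through examples, including two negative results, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Econometric framework

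Following Pustejovsky and Tipton (2018), consider

$$y_i=R_i\beta+S_i\gamma+T_i\mu+\epsilon_i,\qquad i=1,\dots,m.$$

Here $R_i$ holds the predictors for cluster $i$, $S_i$ the fixed effects shared across clusters, and $T_i$ the fixed effects nested within clusters. We condition on the design and take the errors to be independent with $\epsilon_i\sim N(0,\Sigma_i)$. The model is estimated by least squares with non-random weight matrices $W_i$, giving residuals $e_i$.

The null hypothesis is $C\beta=d$, where $C$ has $q$ linearly independent rows. Let $\ddot R_i$ denote the predictors after absorbing all fixed effects, and put $w_i=W_i\ddot R_i(\sum_j\ddot R_j'W_j\ddot R_j)^{-1}C'$. Under the null,

$$z=C\hat\beta-d=\sum_{i=1}^m w_i'\epsilon_i .$$

We assume that $G=\operatorname{Var}(z)$ is positive definite. Inequalities between symmetric matrices refer to the positive semi-definite order.

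### 1.2 Cluster-robust Wald tests

Given non-random adjustment matrices $A_i$, define the estimated scores, the CRVE, and the Wald statistic by

$$u_i=w_i'A_ie_i,\qquad V=\sum_{i=1}^m u_iu_i',\qquad Q=z'V^{-1}z. \tag{1}$$

We set $Q=\infty$ if $V$ is singular.

For ordinary least squares (OLS), form the projection onto the columns of $[R\ S]$ after absorbing $T$, and let $H_i$ be its $i$th diagonal block. The maximal leverage $h$ is the largest eigenvalue of any $H_i$. We assume $h<1$, which is the rank condition of Pustejovsky and Tipton (2018, Theorem 1). The CR0 and CR1 estimators take $A_i$ proportional to $I$. With the identity working model, CR2 takes $A_i=(I-H_i)^{-1/2}$. The cluster jackknife takes $A_i=(I-H_i)^{-1}$.

Write $T^2(q,\eta)$ for the law of $\eta\chi^2_q/\chi^2_{\eta-q+1}$. Here and below, chi-squared variables in a ratio are independent and may have non-integer degrees of freedom. The AHT test uses CR2 and refers $Q$ to $T^2(q,\eta_M)$. The parameter $\eta_M$ is $q(q+1)$ divided by the sum of the variances of the entries of $G^{-1/2}VG^{-1/2}$, computed under the working model.

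## 2 A FINITE-SAMPLE BOUND

Hotelling's distribution is exact when $V$ is an unbiased Wishart estimator of $G$ that is independent of $z$. A CRVE departs from this in three ways: the scores have different covariance matrices, they are correlated with each other, and they may be correlated with $z$. The following theorem allows all three. It uses nothing about regression beyond joint normality.

**Theorem 1.** *Let $z,u_1,\dots,u_m$ be jointly normal $q$-vectors with mean zero and $G=\operatorname{Var}(z)$ positive definite. Define $V$ and $Q$ as in (1), and let $\Gamma$ be the covariance matrix of $(u_1',\dots,u_m')'$. Suppose that*

$$\Gamma\le\lambda\,(I_m\otimes G)\qquad\text{and}\qquad \mathrm E(V)\ge bG \tag{2}$$

*for some $\lambda,b>0$. Suppose also that the $q^2$ vectors $\big(\operatorname{Cov}(u_{1j},z_k),\dots,\operatorname{Cov}(u_{mj},z_k)\big)'$, for $j,k=1,\dots,q$, span a space of dimension at most $\ell$. If*

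$$\nu=\frac b\lambda-\ell-q-1+\frac2q>0,$$

*then for every $x>0$,*

$$\Pr(Q>x)\le\Pr\left(\chi^2_q/\chi^2_\nu>\lambda x\right). \tag{3}$$

*If $q\ge3$ and $\rho=q/(q-2)+1/q$, then also*

$$\Pr(Q>x)\le\Pr\left(\chi^2_q/\chi^2_{\nu/\rho}>(1+\lambda x)^\rho-1\right). \tag{4}$$

Appendix A contains the proof. The constant $b$ limits the downward bias of $V$. The constant $\lambda$ limits the influence of any one source of noise on $V$, so that $1/\lambda$ acts as an effective number of clusters. One may always take $\ell=q^2$, and $\ell=0$ when the scores are independent of $z$. Bound (3) yields an ordinary F test, and (4) yields an F test of a power transformation of $Q$.

When $\ell=0$, there is little room for improvement. Suppose $V$ is an unbiased Wishart estimator with $\eta$ degrees of freedom. Then $b=1$, $\lambda=1/\eta$, and $\lambda Q$ is distributed exactly as $\chi^2_q/\chi^2_{\eta-q+1}$. Thus (3) becomes false, at every $x$, if $\nu$ is increased by more than $2-2/q$. This gap is below two however many constraints are tested.

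The proof gradually replaces $V$ by a scalar chi-squared multiple of $G$ and shows that the acceptance probability can only fall along the way. Like Eaton and Olshen (1972) and Qiu and Zhang (2018), we study the Gaussian measure of an ellipsoid as a function of its defining matrix. This function is not concave when $q\ge3$, because it is of order $t^{q/2}$ at $tI$ for small $t$. The concavity asserted in Lemma 2 of the latter paper's arXiv version is therefore unavailable. We control the departure from concavity with the Gaussian Brunn–Minkowski inequality of Eskenazis and Moschidis (2021).

## 3 HYPOTHESIS TESTING

For simplicity, this section concentrates on OLS with the identity working model. Let $G_0$ and $\Gamma_0$ be the values of $G$ and $\Gamma$ when every $\Sigma_i=I$. Thus $G_0=\sum_iw_i'w_i$, and block $(i,j)$ of $\Gamma_0$ is $w_i'A_i(I-H_X)_{ij}A_j'w_j$, where $H_X$ is the full hat matrix. Define the *spectral degrees of freedom* by

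$$\eta_S=1\Big/\lambda_{\max}\left[(I_m\otimes G_0^{-1/2})\,\Gamma_0\,(I_m\otimes G_0^{-1/2})\right].$$

Like $\eta_M$, this quantity does not depend on the outcomes.

### 3.1 Tests under a correct working model

If $\Sigma_i=\sigma^2I$, then the residuals are independent of $z$ and CR2 is unbiased. Theorem 1 applies with $\lambda=1/\eta_S$, $b=1$, and $\ell=0$.

**Corollary 1.** *Let $Q$ be based on CR2, and suppose that $\Sigma_i=\sigma^2I$ for all $i$. If $\nu=\eta_S-q-1+2/q>0$, then for every $\alpha\in(0,1)$, the test that rejects when*

$$\frac{\nu}{q\,\eta_S}\,Q>F_{1-\alpha}(q,\nu)$$

*has rejection probability at most $\alpha$ under the null.*

Inverting the test gives a confidence ellipsoid with guaranteed coverage. The same reasoning covers generalized least squares under any specified working model: $\ell=0$, and $b$ and $\lambda$ are computed from that model.

For CR2, $\eta_S$ never exceeds the Satterthwaite degrees of freedom of a contrast $a'z$. To see this, normalize $a'G_0a=1$. The eigenvalues of the covariance matrix of $(a'u_1,\dots,a'u_m)$ sum to one and are at most $1/\eta_S$. Their sum of squares, which is the reciprocal of the Satterthwaite value, is therefore at most $1/\eta_S$.

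### 3.2 Tests under a misspecified working model

For $\kappa\ge1$, let $\mathcal S(\kappa)$ be the set of covariance structures such that, for some $\sigma^2>0$,

$$\Sigma_i\le\kappa\sigma^2I\ \text{ for all } i\qquad\text{and}\qquad G\ge\sigma^2G_0 .$$

This class contains every pattern of heteroskedasticity and within-cluster correlation whose eigenvalues differ by a factor of at most $\kappa$. It is in fact larger, because the lower bound concerns only the tested coefficients. The upper bound is needed only for the errors after absorbing $T$, since $z$ and the scores depend on nothing else.

**Theorem 2.** *Let $Q$ be based on OLS and CR2. For every covariance structure in $\mathcal S(\kappa)$, condition (2) holds with $\lambda=\kappa/\eta_S$ and $b=1-\kappa h$. Consequently, if*

$$\nu_\kappa=\frac{(1-\kappa h)\,\eta_S}{\kappa}-q^2-q-1+\frac2q>0,$$

*then under the null, for every $\alpha\in(0,1)$,*

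$$\sup_{\mathcal S(\kappa)}\ \Pr\left(\frac{\kappa\,\nu_\kappa}{q\,\eta_S}\,Q>F_{1-\alpha}(q,\nu_\kappa)\right)\le\alpha. \tag{5}$$

*Moreover, $\eta_S\ge(1-h)/h$. For the jackknife, (5) holds with $\eta_S$ computed from the jackknife scores and with $1-\kappa h$ replaced by one.*

See Appendix B for the proof. The theorem gives finite-sample content to the view that the working model matters less as clusters accumulate. For fixed $q$, the CR2 critical value for $Q$ in (5) tends to the chi-squared critical value whenever $\kappa h\to0$. The permitted misspecification may thus grow at any rate slower than $1/h$, with no loss of first-order power relative to the usual Wald test. The jackknife version does not require $h$ to be small, which is useful when many fixed effects cut across clusters.

## 4 EXAMPLES

The first example measures the cost of the guarantee. The second shows that moment matching does not provide one. The third shows that the covariance restriction in Theorem 2 cannot simply be dropped.

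### 4.1 Balanced randomized blocks

Suppose that every cluster has the same regressors and that the only fixed effects are cluster intercepts. Then $h=1/m$ and $\eta_S=m-1$. Under the working model, the CR2 statistic is exactly $T^2(q,m-1)$. Table 1 compares the exact critical values with those from Theorem 1, using (3) for $q=2$ and (4) otherwise.

**Table 1.** Five percent critical values for $Q$ from Theorem 1, with exact values in parentheses.

| $m$ | $q=2$ | $q=4$ | $q=6$ |
|---|---|---|---|
| 15 | 9.1 (8.2) | 18.7 (17.1) | 36.9 (31.5) |
| 30 | 7.2 (6.9) | 12.5 (12.2) | 18.7 (18.2) |
| 50 | 6.7 (6.5) | 11.1 (11.0) | 15.6 (15.5) |

The exact values rely on balance. The values from Theorem 1 are valid under the working model in every design with the same $\eta_S$.

Protection against misspecification costs more. With $q=2$ and $\kappa=2$, the critical value in (5) is 10.0 for $m=50$ and 6.7 for $m=200$. The exact working-model values are 6.5 and 6.1.

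### 4.2 Multiple outcomes in unequal strata

Suppose that $k$ outcomes are recorded in each cluster, and that the clusters form two strata of sizes $m_1$ and $m_2$. The model has one mean for each outcome in each stratum, and we test whether all $q=2k$ means are zero. The outcomes might be site-level treatment effect estimates, for instance. Let all errors be independent standard normal, so that the working model is correct.

**Proposition 1.** *(a) If $k=4$, $m_1=5$, and $m_2=21$, then the AHT test has five denominator degrees of freedom, and its rejection probability at nominal level .05 exceeds .30.*

*(b) If $m_1=3k+1$ and $m_2=15k+1$, then its rejection probability at any fixed nominal level tends to one as $k\to\infty$.*

In (b), $\eta_S=3k$, so every single contrast has at least $3k$ Satterthwaite degrees of freedom. The failure arises because $\eta_M$ averages the noise in $V$ over directions, whereas inverting $V$ magnifies the noisiest ones. Corollary 1 gives a valid test in (b). In (a), it has $\nu<0$ and supplies no critical value.

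### 4.3 A panel with unrestricted covariances

**Proposition 2.** *For every $q\ge2$ and $m>q$, there is a balanced panel with unit and period fixed effects, and with $h=2/m$, that has two properties.*

*(a) Under the identity working model, the CR2 statistic is exactly $T^2(q,m-1)$.*

*(b) For CR0, CR1, CR2, and the jackknife, and for every finite $x$, the supremum of $\Pr(Q>x)$ over positive definite $\Sigma_1,\dots,\Sigma_m$ is one.*

Thus no design-based degrees of freedom can make these tests valid for all designs and all covariances, even when leverage is arbitrarily small. The construction concentrates the errors where $V$ degenerates, a device familiar from Pötscher and Preinerstorfer (2025). Both propositions are proved in Appendix C.

## 5 CONCLUSION

Small-sample corrections for joint cluster-robust tests have relied on treating the CRVE as approximately Wishart. We have shown that this can fail badly, and that a valid F test does not require it. A bound on bias and a bound on one eigenvalue are enough. Because $\eta_S$ is built from the same matrices as $\eta_M$, the two can be reported together.

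Our results have several limitations. They assume normal errors and non-random weights, and they are uninformative when $\nu\le0$. They can be quite conservative when $\eta_S$ is far below the Satterthwaite degrees of freedom, as happens when a few clusters have high leverage or when each cluster informs only a few of the constraints. The allowance $\ell=q^2$ in Theorem 2 is costly for large $q$, and we do not claim that it is necessary. Finally, we have not determined whether, under a correct working model, $Q$ is always bounded by Hotelling's distribution with the smallest Satterthwaite degrees of freedom among the tested contrasts.

## Appendix A Proof of Theorem 1

### A.1 Reduction to an independent numerator

Let $U_0$ be the $m\times q$ matrix with rows $\lambda^{-1/2}u_i'G^{-1/2}$, and let $\zeta=G^{-1/2}z\sim N(0,I_q)$. Let $\Pi$ project $\mathbb R^m$ onto the orthogonal complement of the span described in the theorem. Put $U=\Pi U_0$ and $\Omega=U'U$. Every entry of $U$ is uncorrelated with $\zeta$, so $U$ and $\zeta$ are independent.

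By (2), $\operatorname{Var}\{\operatorname{tr}(B'U_0)\}\le\|B\|^2$ for every $m\times q$ matrix $B$, where $\|\cdot\|$ is the Frobenius norm. In particular, $\mathrm E(v'U_0a)^2\le1$ for unit vectors $v$ and $a$. Applying $\Pi$ therefore lowers $\mathrm E\|U_0a\|^2$ by at most $\ell$. With $\eta=b/\lambda-\ell$, we obtain

$$\operatorname{Var}\{\operatorname{tr}(B'U)\}\le\|B\|^2,\qquad \mathrm E(\Omega)\ge\eta I. \tag{A1}$$

Set $c=\lambda x$. By independence, the event that $\zeta\zeta'\le c\Omega$ with $\Omega$ singular has probability zero. Since $\Omega\le U_0'U_0$, it follows that $\Pr(Q\le x)\ge\Pr(\zeta\zeta'\le c\Omega)$. It thus suffices to show that

$$\Pr(\zeta\zeta'\le c\Omega)\ge\Pr\left(\chi^2_q/\chi^2_{\nu/\rho}\le(1+c)^\rho-1\right) \tag{A2}$$

for $\rho=1$ and, when $q\ge3$, for the value of $\rho$ in (4).

Suppose first that $q=1$, so that $\nu=\eta$. Then $\Omega$ is a sum of independent $\chi^2_1$ variables with weights $\pi_l\in[0,1]$ and $\sum_l\pi_l\ge\eta$. For $s\ge0$ we have $1+s\pi_l\ge(1+s)^{\pi_l}$, and hence

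$$\mathrm E\,e^{-s\Omega/2}\le(1+s)^{-\eta/2}=\mathrm E\,e^{-s\chi^2_\eta/2}.$$

Now (A2) follows from Craig's (1991) formula, $\Pr(\zeta^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2\omega)}d\omega$.

From here on, let $q\ge2$ and $\delta=1-2/q\ge0$. Then $\nu=\eta-q-\delta$, and both values of $\rho$ satisfy

$$\rho\delta\le1+\delta/q. \tag{A3}$$

### A.2 The Gaussian measure of an ellipsoid

For positive definite $M$, write $K=M^{-1}$ and $\Psi(M)=\Pr(\zeta'K\zeta\le1)$. Let $p(a)$ be the $N(0,K)$ density. Then $\Psi(M)=\int p$, where all integrals in this subsection are over $\|a\|\le1$. Differentiating under the integral gives the gradient $N$ and the second derivative in a symmetric direction $\Delta$:

$$N=\tfrac12\int(K-aa')\,p,\qquad 
\Psi''[\Delta]=\int\left\{\tfrac14\big[\operatorname{tr}\Delta(K-aa')\big]^2-\tfrac12\operatorname{tr}(K\Delta K\Delta)\right\}p. \tag{A4}$$

Both derivatives are bounded on $\{M\ge\varepsilon I\}$ for each $\varepsilon>0$. Put $\tau=\operatorname{tr}N$, and let $\iota_1,\dots,\iota_q$ be the standard basis of $\mathbb R^q$.

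**Lemma 1.** *For every positive definite $M$, symmetric $\Delta$, and $v\in\mathbb R^q$:*

1. $\Psi''[\Delta]\le\delta\,(\operatorname{tr}\Delta N)^2/\Psi$.
2. *$N$ commutes with $M$, $\ 0\le N\le\frac12\Psi K$, and $\operatorname{tr}(KN)\ge\tau\operatorname{tr}(K)/q$.*
3. $\sum_{k=1}^q\Psi''[v\iota_k'+\iota_kv']=-2\tau\,v'Kv-2v'Nv$.
4. $\tau+2\Psi''[I]=\tau\operatorname{tr}K-2\operatorname{tr}(KN)$.

*Proof of part 1.* Let $P$ be standard Gaussian measure on $\mathbb R^q$. Theorem 1 of Eskenazis and Moschidis (2021) states that

$$P\big((1-s)\mathcal A+s\mathcal B\big)^{1/q}\ge(1-s)P(\mathcal A)^{1/q}+sP(\mathcal B)^{1/q}$$

for origin-symmetric convex sets $\mathcal A,\mathcal B$ and $0<s<1$. We pass to quadratic means by a standard device (cf. Lutwak, Yang, and Zhang 2012).

The ellipsoid $\mathcal E(M)=\{y:y'M^{-1}y\le1\}$ has support function $\sqrt{a'Ma}$. Let $M=(1-s)M_0+sM_1$. For $0<r<1$, put $c_0=\sqrt{(1-s)(1-r)}$ and $c_1=\sqrt{sr}$. The Cauchy–Schwarz inequality gives $c_0+c_1\le1$. Applied to support functions, it also gives $\mathcal E(M)\supseteq c_0\mathcal E(M_0)+c_1\mathcal E(M_1)$.

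The Gaussian density decreases along rays, so $P(t\mathcal A)\ge t^qP(\mathcal A)$ for $0<t\le1$. Using this with $t=c_0+c_1$, followed by the cited theorem, yields

$$\Psi(M)^{1/q}\ge c_0\Psi(M_0)^{1/q}+c_1\Psi(M_1)^{1/q}.$$

The maximum of the right side over $r$ is $\{(1-s)\Psi(M_0)^{2/q}+s\Psi(M_1)^{2/q}\}^{1/2}$. Thus $\Psi^{2/q}$ is concave, which is equivalent to part 1.

*Proof of part 2.* Choose coordinates in which $M=\operatorname{diag}(\omega_1,\dots,\omega_q)$. By (A4) and symmetry, $N$ is diagonal, with entries $N_j=\partial\Psi/\partial\omega_j$. These are non-negative because $\Psi$ is increasing, and (A4) gives $N\le\frac12\Psi K$.

The concave function $\Psi^{2/q}$ takes equal values at the two ends of the segment that exchanges $\omega_j$ and $\omega_k$. Its initial derivative along that segment is therefore non-negative, so $(\omega_k-\omega_j)(N_j-N_k)\ge0$. Hence the $N_j$ are ordered like the $1/\omega_j$, and Chebyshev's sum inequality gives the last claim.

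*Proof of part 3.* Summing (A4) over $k$ gives

$$\sum_k\Psi''[v\iota_k'+\iota_kv']=\int\left\{\|(K-aa')v\|^2-v'K^2v-v'Kv\operatorname{tr}K\right\}p .$$

After adding $2\tau\,v'Kv+2v'Nv$, the right side becomes

$$\int\left\{(1-\|a\|^2)\big(v'Kv-(a'v)^2\big)-2(a'v)(a'Kv)\right\}p .$$

Since $\nabla p=-p\,Ma$, the integrand is the divergence of $(1-\|a\|^2)(a'v)\,p\,Kv$. This field vanishes on the unit sphere, so the integral is zero.

*Proof of part 4.* By (A4),

$$\tau\operatorname{tr}K-\tau-2\Psi''[I]=\int\left\{\operatorname{tr}(K^2)-\tfrac12(1-\|a\|^2)(\operatorname{tr}K-\|a\|^2)\right\}p .$$

The field $(1-\|a\|^2)\,p\,Ka$ also vanishes on the unit sphere. Its divergence, $\{(1-\|a\|^2)(\operatorname{tr}K-\|a\|^2)-2a'Ka\}p$, therefore integrates to zero. The display thus equals $\int\{\operatorname{tr}(K^2)-a'Ka\}p=2\operatorname{tr}(KN)$. ∎

### A.3 A differential inequality

Fix $\varepsilon>0$. For $\theta,t\ge0$, let

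$$M=\theta\Omega+(t+\varepsilon)I,\qquad f(\theta,t)=\mathrm E\,\Psi(M),$$

and evaluate $K$, $N$, $\tau$, and $\Psi''$ at this $M$. The boundedness noted after (A4) justifies differentiation under the expectation, as well as the integrations by parts below. We have

$$f_\theta=\mathrm E\operatorname{tr}(\Omega N),\qquad f_t=\mathrm E\,\tau,\qquad f_{tt}=\mathrm E\,\Psi''[I].$$

We claim that for $\theta>0$,

$$(1+\theta)f_\theta\ge\nu f_t+\rho\,t\,(f_t+2f_{tt}). \tag{A5}$$

By (A1) and the spectral theorem, $U=\sum_lg_lB_l$, where the $g_l$ are independent standard normal and the $B_l$ are fixed matrices, mutually orthogonal in the Frobenius inner product, with $\|B_l\|\le1$. Also $\sum_lB_l'B_l=\mathrm E(\Omega)\ge\eta I$. Write $\Delta_B=U'B+B'U$, and regard $\phi=\Psi(M)$ as a function of the $g_l$. Then

$$\sum_lg_l\,\partial_l\phi=2\theta\operatorname{tr}(\Omega N),\qquad 
\partial_l^2\phi=2\theta\operatorname{tr}(B_l'B_lN)+\theta^2\Psi''[\Delta_{B_l}].$$

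Gaussian integration by parts (Stein 1981) gives $\mathrm E(g_l\,\partial_l\phi)=\mathrm E(\partial_l^2\phi)$. Summing over $l$, dividing by $2\theta$, and using $N\ge0$, we find

$$f_\theta\ge\eta f_t+\frac\theta2\,\mathrm E\sum_l\Psi''[\Delta_{B_l}]. \tag{A6}$$

For fixed $U$, consider the quadratic form

$$L(B)=\delta\,(\operatorname{tr}\Delta_BN)^2/\Psi-\Psi''[\Delta_B]$$

on $m\times q$ matrices. It is positive semi-definite by part 1 of the lemma. Because $\delta\ge0$ and the $B_l$ are orthogonal with norm at most one,

$$-\sum_l\Psi''[\Delta_{B_l}]\le\sum_lL(B_l)\le\operatorname{tr}L. \tag{A7}$$

This step removes all dependence on how the entries of $U$ are correlated.

We compute $\operatorname{tr}L$ in the basis of matrix units. If $B$ has a single one in position $(i,k)$, then $\Delta_B=v\iota_k'+\iota_kv'$, where $v'$ is row $i$ of $U$. Part 3 gives

$$\operatorname{tr}L=4\delta\operatorname{tr}(N\Omega N)/\Psi+2\tau\operatorname{tr}(\Omega K)+2\operatorname{tr}(\Omega N).$$

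Since $\theta\Omega\le M-tI$, we have $\theta\operatorname{tr}(\Omega K)\le q-t\operatorname{tr}K$. Working in an eigenbasis of $M$, whose eigenvalues $\omega_j$ exceed $t$, part 2 gives

$$\theta\operatorname{tr}(N\Omega N)\le\sum_j(\omega_j-t)N_j^2\le\frac\Psi2\sum_j\Big(1-\frac t{\omega_j}\Big)N_j=\frac\Psi2\{\tau-t\operatorname{tr}(KN)\}.$$

Substituting these bounds into (A6) and (A7) yields

$$(1+\theta)f_\theta\ge(\eta-q-\delta)f_t+t\,\mathrm E\{\tau\operatorname{tr}K+\delta\operatorname{tr}(KN)\}.$$

Finally, parts 4 and 2, together with (A3), give

$$\rho\,(\tau+2\Psi''[I])\le\rho\delta\,\tau\operatorname{tr}K\le(1+\delta/q)\,\tau\operatorname{tr}K\le\tau\operatorname{tr}K+\delta\operatorname{tr}(KN).$$

This proves (A5).

### A.4 Interpolation

Let $Y\sim\chi^2_{\nu/\rho}$. For $0\le\theta\le c$, define

$$s(\theta)=\left(\frac{1+c}{1+\theta}\right)^\rho-1,\qquad J(\theta)=\mathrm E\,f\big(\theta,s(\theta)Y\big).$$

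Then $s\ge0$ and $(1+\theta)s'=-\rho(1+s)$. For $0<\theta<c$, (A5) gives

$$\begin{aligned}(1+\theta)J'(\theta)&\ge\mathrm E\left\{\nu f_t+\rho sY(f_t+2f_{tt})-\rho(1+s)Yf_t\right\}\\&=\rho\,\mathrm E\left\{(\nu/\rho-Y)f_t+2sYf_{tt}\right\},\end{aligned}$$

with the derivatives evaluated at $(\theta,sY)$.

For bounded $g$ with bounded continuous derivative, integration by parts against the chi-squared density shows that $\mathrm E\{(\nu/\rho-Y)g(Y)+2Yg'(Y)\}=0$. Taking $g(y)=f_t(\theta,sy)$ shows that the last expectation is zero. Since $J$ is continuous, $J(c)\ge J(0)$. That is,

$$\Pr(\zeta\zeta'\le c\Omega+\varepsilon I)\ge\Pr\left(\chi^2_q\le\{(1+c)^\rho-1\}Y+\varepsilon\right),$$

with $\chi^2_q$ independent of $Y$. As $\varepsilon\downarrow0$, the two events decrease to those in (A2). ∎

## Appendix B Proof of Theorem 2

The scores are linear in the errors. For any member of $\mathcal S(\kappa)$, therefore,

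$$\Gamma\le\kappa\sigma^2\Gamma_0\le\frac{\kappa\sigma^2}{\eta_S}\,I_m\otimes G_0\le\frac\kappa{\eta_S}\,I_m\otimes G .$$

To bound the bias, note that the $i$th diagonal block of $I-H_X$ is $I-P_i-H_i$, where $P_i$ projects onto the columns of $T_i$. Moreover, $P_iw_i=0$ and $P_iH_i=0$. Fix $a\in\mathbb R^q$, and put $x_i=w_ia$ and $v_i=(I-H_i)^{1/2}x_i$. For CR2, $a'u_i$ equals $v_i'\epsilon_i$ plus a function of the other clusters' errors. Hence $\mathrm E(a'u_i)^2\ge v_i'\Sigma_iv_i$.

Let $\xi=1-\sqrt{1-h}$, so that $\|x_i-v_i\|\le\xi\|x_i\|$. For a unit vector $y$, put $t=|y'x_i|\le\|x_i\|$. Then

$$(y'x_i)^2-(y'v_i)^2\le t^2-(t-\xi\|x_i\|)_+^2\le h\|x_i\|^2,$$

because the middle expression is non-decreasing in $t$. The matrix $x_ix_i'-v_iv_i'$ has at most one positive eigenvalue, and we have just bounded it by $h\|x_i\|^2$. Since $0\le\Sigma_i\le\kappa\sigma^2I$,

$$a'\{G-\mathrm E(V)\}a\le\sum_i\operatorname{tr}\{\Sigma_i(x_ix_i'-v_iv_i')\}\le\kappa\sigma^2h\,a'G_0a\le\kappa h\,a'Ga.$$

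Thus we may take $b=1-\kappa h$. For the jackknife, $v_i$ is replaced by $x_i$, so we may take $b=1$. This property of the jackknife is due to Hansen (2022). In both cases, (5) follows from (3) with $\ell=q^2$.

It remains to bound $\eta_S$ for CR2. The vector obtained by stacking the $w_ia$ lies in the range of the projection whose diagonal blocks are the $H_i$. Hence $\|w_ia\|^2\le h\,a'G_0a$ for every $i$ and $a$. Because $I-H_X$ is a projection, when all $\Sigma_i=I$ we have

$$\operatorname{Var}\Big(\sum_ia_i'u_i\Big)\le\sum_i\|A_iw_ia_i\|^2\le\frac h{1-h}\sum_ia_i'G_0a_i$$

for all $a_1,\dots,a_m$. Therefore $\eta_S\ge(1-h)/h$. ∎

## Appendix C Proofs for the examples

### C.1 Proof of Proposition 1

Put $\nu_g=m_g-1$. The CR2 estimator is block diagonal, and block $g$ is the sample covariance matrix of stratum $g$ divided by $m_g$. Thus $Q$ is a sum of independent $T^2(k,\nu_1)$ and $T^2(k,\nu_2)$ variables. The variances of the entries of the $g$th sample covariance matrix sum to $k(k+1)/\nu_g$, so

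$$\eta_M=\frac{2(2k+1)}{(k+1)(1/\nu_1+1/\nu_2)} .$$

In (a), $\eta_M=12$, and the critical value for $Q$ is $(96/5)F_{.95}(8,5)<92.6$. The law $T^2(4,4)$ is that of $16/t_4^2$. The rejection probability therefore exceeds $\Pr(|t_4|<0.415)$. This equals $(3s-s^3)/2$ with $s=0.415/\sqrt{4+0.415^2}$, which is greater than .30.

In (b), the law of large numbers gives $Q/k\to3/2+15/14=18/7$ in probability. Meanwhile $\eta_M/k\to10$ and the F quantile tends to one, so the critical value divided by $k$ tends to $5/2$. Since $18/7>5/2$, the rejection probability tends to one. ∎

### C.2 Proof of Proposition 2

Take $n=q(m-1)+1$ periods. Choose $n\times q$ matrices $R_i$ whose columns sum to zero and that satisfy

$$R_i'R_j=\frac{1\{i=j\}-1/m}{m-1}\,I_q .$$

This is possible because the required Gram matrix is positive semi-definite with rank $n-1$. It follows that $\sum_iR_i=0$ and $\sum_iR_i'R_i=I$, so $w_i=\ddot R_i=R_i$.

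Here $H_i=m^{-1}(I-\mathbf 1\mathbf 1'/n)+R_iR_i'$. Thus $h=2/m$ and $H_iR_i=(2/m)R_i$. For each of the four estimators, the scores are therefore a common scalar multiple of

$$R_i'e_i=R_i'(\epsilon_i-\bar\epsilon)-z/m,\qquad\bar\epsilon=\frac1m\sum_j\epsilon_j .$$

When every $\Sigma_i=I$, we have $G=I$ and

$$\operatorname{Cov}(R_i'e_i,R_j'e_j)=\frac{m-2}{m}\cdot\frac{1\{i=j\}-1/m}{m-1}\,I_q .$$

The CR2 adjustment cancels the factor $(m-2)/m$. Hence $(m-1)V$ is standard Wishart with $m-1$ degrees of freedom, independently of $z$. This proves (a).

For (b), let $\xi_1,\xi_2$ be independent $N(0,I_q)$ vectors, and set

$$\epsilon_1=(m-1)\{2R_1+(m-2)R_2\}\xi_1,\qquad\epsilon_2=(m-1)\{2R_2+(m-2)R_1\}\xi_2,$$

with $\epsilon_j=0$ for $j>2$. Then $R_j'\epsilon_1$ equals $\xi_1$ for $j=1$, $(m-3)\xi_1$ for $j=2$, and $-\xi_1$ for $j>2$. The expressions for $\epsilon_2$ are symmetric. Consequently,

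$$z=\xi_1+\xi_2,\qquad R_1'e_1=-R_2'e_2=(1-2/m)(\xi_1-\xi_2),\qquad R_j'e_j=0\quad(j>2).$$

Because $q\ge2$, there is almost surely a vector $a$ orthogonal to $\xi_1-\xi_2$ with $a'z\ne0$. For this vector, $a'Va=0$.

Now add $\varepsilon$ times an independent standard normal vector to each $\epsilon_i$. Every $\Sigma_i$ becomes positive definite, and $V$ is nonsingular almost surely. As $\varepsilon\downarrow0$, we have $Q\ge(a'z)^2/(a'Va)\to\infty$ almost surely. Hence $\Pr(Q>x)\to1$ for every finite $x$. ∎
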